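# Higher-Order Accuracy of Oversized Hankel Internal Models under Frequency Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonadaptive regulation of minimum-phase nonlinear output-feedback systems of any relative degree $r$ when the exogenous frequencies and amplitudes drift in an unknown way. The zero-error input is assumed to be a sum of $\nu$ complex modes whose amplitudes and frequencies have $l$th derivatives of order $\varepsilon^l$, with a known constant in the frequency bounds. This holds under slow drift for polynomial plants with Hurwitz linear zero dynamics. We show that a generic internal model with an oversized $n\times n$ Hankel matrix turns its surplus order into accuracy. One fixed, locally Lipschitz regulator with $2n+r-1$ states keeps all solutions bounded and has asymptotic error $O(\varepsilon^{\lfloor n/\nu\rfloor})$. It contains no model of the drift, and frequencies may cross and amplitudes may vanish. Accuracy $\varepsilon^k$ for $p$ real tones is thus obtained with $4pk+r-1$ states. Conversely, for a chain of integrators, every time-invariant locally Lipschitz regulator with this worst-case accuracy and a uniform ultimate state bound has at least $p(k+2)$ states. It has at least $4pk$ if it consists of a stable linear filter and a static law. Finally, when $n=k\nu$ and the modes are separated, nonvanishing and chirping, the learned eigenvalues split along the zeros of the $k$th Hermite polynomial.

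## 1. Introduction

Output regulation asks a feedback system to track references and reject disturbances produced by an exosystem. Robust solutions contain an internal model of the input that keeps the error at zero [3, 4]. For a nonlinear plant, this input includes harmonics that are absent from the exogenous signal.

Unknown constant frequencies can be handled by adapting a linear internal model [5, 6]. The generic internal model of [7] instead uses a fixed stable filter and a nonlinear output mapping. Regression arguments give such nonadaptive designs for harmonic signals, also when the number of harmonics is overestimated [8]. In [2], the mapping is computed by inverting a Hankel matrix of filter states. Wang, Guay and Braatz [1] carry this construction to arbitrary relative degree. They assume that the size of the Hankel matrix equals the number of modes that are present, since a larger matrix is singular in steady state.

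In applications the frequencies drift. Adaptive and phase-locked methods for this case are reviewed in [10], and phase-locked loops of higher type are a classical way to follow a polynomial phase locally [11]. For linear plants, robust adaptive schemes give small mean-square errors under slow variation [12, 13]. Exact rejection of matched disturbances by state feedback is obtained in [14] when the frequency derivatives are integrable, so that the frequencies settle. The regulators of [15] treat linear systems whose time dependence is known up to constant parameters. Identification-based internal models bound the regulation error by a prediction error [9], which must then be estimated for the signals at hand. We know of no result that gives arbitrarily high order in the drift rate, globally and without excitation, or that determines how many states this requires.

This article asks what an oversized Hankel matrix does under drift. Its surplus directions are redundant for constant frequencies. Under drift, each additional row per mode gains one power of the drift rate (Theorem 1). The reason is that a drifting mode and its time derivatives share one approximate annihilator, which therefore serves every row of the Hankel matrix. The resulting order is within $r-1$ states of the minimum for regulators built from a stable linear filter and a locally Lipschitz static law (Theorem 2). In nondegenerate situations, the model learned in this way has eigenvalues off the imaginary axis, at locations that we determine (Theorem 3). The assumptions are stated in Section 2.

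The filter and the Hankel equation come from [1, 2]. The stabilizer follows the set-valued design for measurement errors in [16] and the small-gain method of [17]; we prove the versions needed. Hermite zeros are known to arise when a Gaussian is approximated by exponentials [18] and in quadrature near stationary points of a phase [19]. Theorem 3 is a closed-loop counterpart for general drifting modes.

Section 2 gives the assumptions, the internal model and the error dynamics. Section 3 proves the three theorems, Section 4 treats Duffing's system, and Section 5 concludes.

**Notation:** $\imath$ is the imaginary unit, $D=d/dt$, $D^+$ is the upper right Dini derivative, $\dagger$ is the pseudoinverse, and $0^0=1$. For a polynomial $P$, $\|P\|_1$ is the sum of the moduli of its coefficients. The class $\mathcal G$ consists of the continuous nondecreasing functions $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\gamma(s)=O(s)$ as $s\to0$. It is closed under sums and compositions. Each member is dominated on $\mathbb R_{\ge0}$ by a smooth odd increasing function. The constant $c$ may change from line to line.

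## 2. Problem Formulation and Assumptions

We consider the output-feedback systems of [1],
$$
\dot z=f(z,y,\mu),\qquad \dot x=A_cx+g(z,y,\mu)+B_cbu,\qquad y=C_cx,\qquad e=y-h(\mu). \tag{1}
$$
Here $x\in\mathbb R^r$ with $r\ge1$, $(A_c,B_c,C_c)$ is a chain of $r$ integrators, and $f,g,h$ are smooth. The constant $b$ lies in a known interval $[b_-,b_+]\subset(0,\infty)$. Only $e$ is measured. The signal $\mu=\operatorname{col}(v,w)$ collects the exogenous variables and plant parameters. It is an unknown member of a family $\mathcal M$ of smooth functions from $\mathbb R$ into a fixed compact set.

Fix the Hankel size $n\ge1$ and a bound $\Omega\ge1$, and put $L=2n+r$.

**Definition 1.** A *drifting mode* of size $\alpha\ge0$ and rate $\varepsilon\in[0,1]$ is a function $Ae^{\imath\theta}$ on $\mathbb R$, with $A$ complex, $\theta$ real and both smooth, such that $A$ and $\omega=\dot\theta$ satisfy
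$$
|A^{(l)}(t)|\le\alpha\varepsilon^l,\qquad|\omega^{(l)}(t)|\le\Omega\varepsilon^l,\qquad 0\le l\le L,\quad t\in\mathbb R.
$$

**Assumption 1.** For each $\mu\in\mathcal M$, the equation $\dot z=f(z,h(\mu),\mu)$ has a solution $\mathbf z$ on $\mathbb R$. With
$$
\mathbf x_1=h(\mu),\qquad \mathbf x_{i+1}=\dot{\mathbf x}_i-g_i(\mathbf z,\mathbf x_1,\mu),\qquad \mathbf u=b^{-1}\big(\dot{\mathbf x}_r-g_r(\mathbf z,\mathbf x_1,\mu)\big),
$$
the signals $\mathbf z$ and $\mathbf x$ are bounded uniformly over $\mathcal M$.

**Assumption 2 (Minimum-phase condition).** There are $\beta\in\mathcal{KL}$ and $\gamma_z\in\mathcal G$ such that, for all $\mu\in\mathcal M$, all continuous inputs $e$ and all $t\ge t_0$, the deviation $\bar z=z-\mathbf z$ satisfies
$$
\|\bar z(t)\|\le\beta(\|\bar z(t_0)\|,t-t_0)+\gamma_z\big(\sup\nolimits_{[t_0,t]}|e|\big).
$$

**Assumption 3.** The zero-error input is $\mathbf u=\sum_{j=1}^\nu A_je^{\imath\theta_j}$, where the $j$th term is a drifting mode of size $\alpha_j$ and rate $\varepsilon_j$. There is an involution $j\mapsto j^*$ with $\theta_{j^*}=-\theta_j$.

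The quantities $\nu,\alpha_j,\varepsilon_j$ are unknown and may depend on $\mu$. No lower bound is imposed on amplitudes or frequency gaps.

**Problem 1.** Design one regulator, independent of the drift rates, that keeps all closed-loop solutions bounded and makes $\limsup_{t\to\infty}|e(t)|$ of as high an order in the drift rates as possible.

Stable filtering preserves drifting modes exactly.

**Lemma 1.** *Let $Ae^{\imath\theta}$ be a drifting mode of size $\alpha$ and rate $\varepsilon$. Let $F(t)$ be smooth with $\|F^{(l)}\|\le c_F\varepsilon^l$ for $0\le l\le L$, and let its transition matrix be bounded by $c_Fe^{-(t-\tau)/c_F}$ for $t\ge\tau$. For a constant vector $G$, the solution of $\dot\xi=F\xi+GAe^{\imath\theta}$ that is bounded on $\mathbb R$ equals $Be^{\imath\theta}$, where $\|B^{(l)}\|\le c\alpha\varepsilon^l$ for $0\le l\le L$. The constant depends only on $c_F,\|G\|,\Omega,L$.*

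*Proof.* The function $B=e^{-\imath\theta}\xi$ solves $\dot B=F_\omega B+GA$ with $F_\omega=F-\imath\omega I$. The transition matrices of $F_\omega$ and $F$ have equal norms, which gives the case $l=0$. Suppose the claim holds below $l$. The equation for $B$, differentiated $l-1$ times, shows that $B^{(l)}$ is bounded. Moreover,
$$
DB^{(l)}=F_\omega B^{(l)}+\sum_{j=1}^l\binom lj F_\omega^{(j)}B^{(l-j)}+GA^{(l)}.
$$
The forcing is $O(\alpha\varepsilon^l)$, and hence so is the bounded solution $B^{(l)}$. ∎

The next lemma verifies the assumptions from plant data.

**Lemma 2.** *Let $f=F(w)z+f_0(y,v,w)$, where $F$ is smooth and Hurwitz on a compact set $\mathbb W$. Let $f_0,g,h$ be polynomials in $(z,y,v)$ with coefficients smooth in $w$. Let $v=\operatorname{col}(v^1,\dots,v^p)$ and*
$$
\dot v^j=\sigma_j(\varepsilon t)\begin{bmatrix}0&1\\-1&0\end{bmatrix}v^j,\qquad w(t)=w_0(\varepsilon t)\in\mathbb W,
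$$
*with given bounds on $v(0)$ and on each derivative, including order zero, of the smooth profiles $\sigma_j,w_0$. Then there are $\varepsilon_0>0$ and $\nu$, independent of $n$, such that Assumptions 1–3 hold for the family of all these signals with $\varepsilon\le\varepsilon_0$. One has $\varepsilon_j=\varepsilon$, and $\Omega$ and the sizes $\alpha_j$ can be bounded uniformly over the family.*

*Proof.* A linear system that is Hurwitz on a compact parameter set remains uniformly exponentially stable under sufficiently slow parameter variation [20, Section 9.6]. This fixes $\varepsilon_0\le1$.

Put $\vartheta_j(t)=\int_0^t\sigma_j(\varepsilon\tau)d\tau$. Consider the finite sums $\sum_{\ell\in\mathbb Z^p}A_\ell e^{\imath\ell^\top\vartheta}$ with $A_\ell^{(l)}=O(\varepsilon^l)$ for every $l$. They form an algebra that contains the entries of $v$ and all smooth functions of $w$. It is closed under differentiation. By Lemma 1, whose proof works for every $L$, it is also closed under taking the bounded response of $\dot z=F(w)z+(\cdot)$. It therefore contains the entries of $\mathbf z,\mathbf x,\mathbf u$.

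The indices $\ell$ that occur lie in a finite symmetric set determined by the monomials of $f_0,g,h$. This proves Assumptions 1 and 3. Assumption 2 follows from $\dot{\bar z}=F(w)\bar z+f_0(h+e,\mu)-f_0(h,\mu)$. ∎

### 2.1. Generic internal model design

Let $n_0=2n+r-1$ and choose a Hurwitz polynomial $m(\varsigma)=\varsigma^{n_0}+\sum_{j=1}^{n_0}m_j\varsigma^{j-1}$. Let $M$ be its companion matrix, with last row $(-m_1,\dots,-m_{n_0})$, and let $N=\operatorname{col}(0,\dots,0,1)$. The only dynamics in the regulator are
$$
\dot\eta=M\eta+Nu,\qquad\eta\in\mathbb R^{n_0}. \tag{2}
$$
This filter serves as both the input-driven filter and the internal model. We write $\eta_{n_0+1}=\dot\eta_{n_0}$.

Define the Hankel matrix and its right-hand side by
$$
\Theta(\eta)=[\eta_{i+j-1}]_{i,j=1}^n,\qquad\Psi(\eta)=\operatorname{col}(\eta_{n+1},\dots,\eta_{2n}).
$$
Since $\Theta$ will be singular or nearly so, we shift it by the residual of the Hankel equation. With $R=(\Omega+n)^n$, set
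$$
\Delta(\eta)=\min_{a\in\mathbb R^n,\ \|a\|\le R}\|\Theta a+\Psi\|,\qquad
\hat a=-(\Theta+\imath\Delta I)^\dagger\Psi,\qquad \check a=\operatorname{Re}\hat a,\qquad\phi(\eta)=-\check a^\top\Psi. \tag{3}
$$
If $\Theta$ is invertible and $\|\Theta^{-1}\Psi\|\le R$, then $\check a=-\Theta^{-1}\Psi$, as in [1, 2].

The function $\phi$ depends only on $\eta_1,\dots,\eta_{2n}$. Extend this list by repeatedly appending $\phi$ of its last $2n$ terms, and let $\chi_i(\eta)$ be the $i$th appended term, $1\le i\le r$.

**Lemma 3.**

*(i) $\|\check a\|\le R+1$ and $\|\Theta\check a+\Psi\|\le(R+1)\Delta$.*

*(ii) The functions $\Delta,\phi,\chi_1,\dots,\chi_r$ are globally Lipschitz.*

*(iii) Suppose real numbers $\xi_1,\dots,\xi_{2n+r}$ and a real vector $a$ with $\|a\|\le R$ satisfy*
$$
\Big|\xi_{j+n}+\sum_{l=1}^na_l\xi_{j+l-1}\Big|\le\delta,\qquad1\le j\le n+r. \tag{4}
$$
*Then $\Delta(\xi)\le\sqrt n\,\delta$ and $|\chi_i(\xi)-\xi_{2n+i}|\le c\delta$, where $c$ depends only on $n,r,R$.*

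*Proof.* (i) Put $Z=\Theta+\imath\Delta I$. If $\Delta=0$, then $\hat a$ is the least-norm solution of $\Theta a=-\Psi$, so $\|\hat a\|\le R$. If $\Delta>0$, the symmetry of $\Theta$ gives $\|Z^{-1}\Theta\|\le1$ and $\|Z^{-1}\|\le1/\Delta$. Writing $\Psi=-\Theta a+(\Theta a+\Psi)$ with a minimizer $a$ gives $\|\hat a\|\le R+1$. In both cases $Z\hat a=-\Psi$. The real part of this equation yields the second bound.

(ii) The function $\Delta$ is a minimum of uniformly Lipschitz functions. Mark the quantities at a second point by primes. Since $Z^\top=Z$,
$$
\hat a^\top\Psi-\hat a'^\top\Psi'=(\hat a+\hat a')^\top(\Psi-\Psi')+\hat a^\top(Z-Z')\hat a'.
$$
Thus $\phi$ is Lipschitz, and so are its compositions $\chi_i$.

(iii) The bound on $\Delta$ is immediate. If $\delta=0$, then $\Theta a=\Theta\check a=-\Psi$ at $\xi$, and
$$
\phi(\xi)=\check a^\top\Theta a=-\Psi^\top a=\xi_{2n+1}.
$$
The same argument applies to the shifted lists, so $\chi_i(\xi)=\xi_{2n+i}$. For general $\delta$, let $\xi'$ solve the exact recurrence with the same first $n$ terms as $\xi$. Then $\|\xi'-\xi\|\le c\delta$, and (ii) completes the proof. ∎

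### 2.2. Error dynamics

Let $\eta^\star$ be the solution of $\dot\eta^\star=M\eta^\star+N\mathbf u$ that is bounded on $\mathbb R$. Then $\eta^\star_j=D^{j-1}\eta_1^\star$ for $j\le2n+r$. Put
$$
\tilde\eta=\eta-\eta^\star,\qquad\bar x=x-\mathbf x,\qquad\bar g=g(z,y,\mu)-g(\mathbf z,\mathbf x_1,\mu).
$$
The matrix $T=[M^{r-1}N,\dots,MN,N]$ has full column rank and satisfies $TB_c=N$ and $MT-TA_c=M^rNC_c$. Hence $\zeta=b\tilde\eta-T\bar x$ obeys
$$
\dot\zeta=M\zeta+M^rNe-T\bar g. \tag{5}
$$
The first $2n-1$ rows of $T$ vanish, and row $2n$ equals $C_c$. Therefore
$$
b\tilde\eta_j=\zeta_j\quad(j<2n),\qquad b\tilde\eta_{2n}=\zeta_{2n}+e. \tag{6}
$$
Define $X_1=e$ and $X_{i+1}=\tilde\eta_{2n+i}$ for $1\le i\le r$. Differentiating the last identity in (6) gives a chain with state $X=\operatorname{col}(X_1,\dots,X_r)$ and input $X_{r+1}$:
$$
\dot X_1=bX_2+d_0,\qquad\dot X_i=X_{i+1}\quad(2\le i\le r),\qquad d_0=-\dot\zeta_{2n}. \tag{7}
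$$
The regulator has access to $\eta_{2n+i}-\chi_i(\eta)=X_{i+1}+d_i$, where
$$
d_i=\eta^\star_{2n+i}-\chi_i(\eta),\qquad1\le i\le r.
$$
Write $d=\operatorname{col}(d_0,\dots,d_r)$, and let $\delta^\star=\sup_t\max_i|\eta^\star_{2n+i}-\chi_i(\eta^\star)|$, which is finite.

**Property 1.** *There is $\gamma\in\mathcal G$, independent of $\mu$, $b$, the input $u$ and the initial state, such that*
$$
\|d(t)\|_\infty\le C_0+\gamma\big(\sup\nolimits_{[0,t]}|e|\big),
$$
*where $C_0$ depends only on $\delta^\star$ and the initial errors. If $e$ is bounded on $[0,\infty)$, then so are $\bar z$ and $\zeta$, and*
$$
\limsup\|d\|_\infty\le\delta^\star+\gamma(\limsup|e|),\qquad\limsup\|\zeta\|\le\gamma(\limsup|e|).
$$

*Proof.* By (5), (6) and Lemma 3(ii), $\|d\|_\infty\le\delta^\star+c(\|\zeta\|+|e|+\|\bar g\|)$. Smoothness of $g$ and Assumption 1 give $\|\bar g\|\le\gamma_g(\|\bar z\|+|e|)$ with $\gamma_g\in\mathcal G$. Now apply Assumption 2 and variation of constants in (5), using $\gamma_g(s+s')\le\gamma_g(2s)+\gamma_g(2s')$. For the upper limits, restart these estimates at a large time. ∎

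## 3. Main results

### 3.1. Regulation under drift

The control law is
$$
\begin{aligned}
&e_1=e,\qquad e_{i+1}=\eta_{2n+i}-\chi_i(\eta)+\kappa_i(e_i)\quad(1\le i<r),\\
&u=\sum_{j=1}^{n_0}m_j\eta_j+\chi_r(\eta)-\kappa_r(e_r),
\end{aligned} \tag{8}
$$
with smooth functions $\kappa_i$. It is locally Lipschitz and uses no derivative of $\chi_i$. In the error coordinates it reads
$$
e_{i+1}=X_{i+1}+d_i+\kappa_i(e_i)\quad(1\le i<r),\qquad X_{r+1}=-d_r-\kappa_r(e_r). \tag{9}
$$

Call nonnegative integers $k_1,\dots,k_\nu$ an *allocation* if $k_{j^*}=k_j$ and $\sum_jk_j\le n$. Define
$$
\delta_n=\min_{\text{allocations}}\ \sum_{j=1}^\nu\alpha_j\varepsilon_j^{k_j}.
$$

**Theorem 1.** *Under Assumptions 1–3, for every $K\ge1$ there are smooth functions $\kappa_1,\dots,\kappa_r$ with the following property. For all $\mu\in\mathcal M$, $b\in[b_-,b_+]$ and initial states, the solution of (1), (2), (8) exists and is bounded on $[0,\infty)$, and*
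$$
\limsup_{t\to\infty}|e(t)|\le\frac cK\,\delta_n,\qquad\limsup_{t\to\infty}\|\tilde\eta(t)\|\le\gamma_\eta(\delta_n). \tag{10}
$$
*Here $c$ depends only on $n,r,\Omega,M$, and $\gamma_\eta\in\mathcal G$ is independent of $\mu$, $b$ and the initial state. The design does not use $\nu,\alpha_j,\varepsilon_j$. In particular, if every $\varepsilon_j\le\varepsilon\le1$, then*
$$
\limsup_{t\to\infty}|e(t)|\le\frac cK\Big(\sum_j\alpha_j\Big)\varepsilon^{\lfloor n/\nu\rfloor}.
$$

The regulator thus attains the bound of the best allocation without computing one. The proof needs two lemmas, of which the first is the source of the higher order.

For a drifting mode $Y=Ae^{\imath\theta}$ and a fixed time $t$, define polynomials with constant coefficients by
$$
q_l(\varsigma)=\frac{\partial^l}{\partial\tau^l}\Big|_{\tau=0}\exp\big(\varsigma\tau-\imath\theta(t+\tau)+\imath\theta(t)\big),\qquad0\le l\le L. \tag{11}
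$$

**Lemma 4.** *The polynomial $q_l$ is monic of degree $l$, satisfies $\|q_l\|_1\le(\Omega+l)^l$, and equals $(\varsigma-\imath\omega(t))^l+O(\varepsilon)$ coefficientwise. For every polynomial $P$ with $l+\deg P\le L$,*
$$
\big[(q_lP)(D)Y\big](t)=e^{\imath\theta(t)}\,D^l\big[P(D+\imath\omega)A\big](t), \tag{12}
$$
*and the modulus of this number is at most $c\|P\|_1\alpha\varepsilon^l$, where $c$ depends only on $L,\Omega$.*

*Proof.* The Taylor series of the exponent in (11) is
$$
(\varsigma-\imath\omega(t))\tau-\imath\sum_{j\ge2}\omega^{(j-1)}(t)\frac{\tau^j}{j!}.
$$
This gives the degree and the expansion. Through order $L$, the series is majorized in coefficient norm by $-(1+\Omega)\log(1-\tau)$. Hence $\|q_l\|_1\le(\Omega+1)\cdots(\Omega+l)$.

Leibniz's rule shows that $[q_l(D)V](t)=e^{\imath\theta(t)}D^l[e^{-\imath\theta}V](t)$ for every smooth $V$. Taking $V=P(D)Y=e^{\imath\theta}P(D+\imath\omega)A$ proves (12).

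The function $P(D+\imath\omega)A$ is a linear combination of products of one derivative of $A$ and derivatives of $\omega$, with order zero allowed. After $l$ further differentiations, each product carries at least $l$ derivatives in total. It is therefore $O(\alpha\varepsilon^l)$. ∎

**Remark 1.** The freedom in $P$ is essential. The choices $P=\varsigma^i$ give the successive rows of the Hankel equation, and a further factor can annihilate the other modes. Also, $q_l$ cannot be replaced by $(\varsigma-\imath\omega(t))^l$. For $Y=e^{\imath\varepsilon t^2/2}$ at $t=0$, one has $D^2Y=\imath\varepsilon$. In contrast, $q_2=\varsigma^2-\imath\varepsilon$ gives $D^iq_2(D)Y=0,\,0,\,-2\varepsilon^2$ for $i=0,1,2$.

**Lemma 5.** *Let $\rho$ be smooth, odd and increasing. There are smooth odd increasing $\kappa_1,\dots,\kappa_r$, a continuous function $W$, a function $\gamma_W\in\mathcal G$ and a continuous $\Lambda>0$ such that $|X_1|\le W(X)$ and $\|X\|\le\gamma_W(W(X))$. Along (7), (9), for all continuous $d$ and all $b\in[b_-,b_+]$,*
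$$
W>0\ \text{ and }\ \|d\|_\infty\le\rho(W)\quad\Longrightarrow\quad D^+W\le-W/\Lambda(W). \tag{13}
$$

*Proof.* Define
$$
E_1(X,s)=X_1,\qquad E_{i+1}(X,s)=X_{i+1}-\rho(s)+\kappa_i(E_i(X,s)).
$$
The function $E_i$ involves only $X_1,\dots,X_i,s$ and $\kappa_1,\dots,\kappa_{i-1}$. It vanishes at the origin and satisfies $\partial_sE_i\le0$. For $s\ge0$, let $\mathcal O_i(s)$ be the set where $E_j(\pm X,s)\le s$ for all $j\le i$ and both signs.

On $\mathcal O_i(s)$, the numbers $|X_1|,\dots,|X_i|$ are bounded by a class $\mathcal G$ function of $s$. This follows by induction from $\pm X_{j+1}\le s+\rho(s)-\kappa_j(E_j(\pm X,s))$.

For $i\ge2$ we have $\nabla_XE_i\cdot\dot X=X_{i+1}+H_i$, where
$$
H_i=\frac{\partial E_i}{\partial X_1}(bX_2+d_0)+\sum_{j=2}^{i-1}\frac{\partial E_i}{\partial X_j}X_{j+1}.
$$
On $\mathcal O_i(s)$ with $|d_0|\le\rho(s)$, it follows that $|H_i|\le\bar H_i(s)$ for some $\bar H_i\in\mathcal G$ determined before $\kappa_i$. We may therefore choose, successively and for $s\ge0$,
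$$
\kappa_1(s)\ge(1+b_-^{-1})(s+\rho(s)),\qquad\kappa_i(s)\ge2s+\rho(s)+\bar H_i(s)\quad(i\ge2).
$$

The equation $E_i(X,s)=s$ has a unique real solution $s=W_i(X)$, which is smooth in $X$. Set $W(X)=\max_{i,\pm}W_i(\pm X)$. Then $W(X)\le s$ if and only if $X\in\mathcal O_r(s)$. This proves the two bounds on $X$.

Suppose $W(X)=W_i(X)=s>0$ and $\|d\|_\infty\le\rho(s)$. We claim that
$$
X_{i+1}\le s+\rho(s)-\kappa_i(s).
$$
For $i<r$, this follows from $E_i=s$ and $E_{i+1}\le s$. For $i=r$, monotonicity and (9) give $e_j\ge E_j(X,s)$ for every $j$, so $X_{r+1}\le\rho(s)-\kappa_r(s)$.

The choice of $\kappa_i$ now yields $\nabla_XE_i\cdot\dot X\le-s$. Implicit differentiation gives $\dot W_i\le-s/(1-\partial_sE_i)$, and the denominator is bounded on $\mathcal O_r(s)$ by a continuous function $\Lambda(s)$. The system is invariant under $(X,d)\mapsto(-X,-d)$, so the same estimate holds when $W_i(-X)$ attains the maximum. This proves (13). ∎

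*Proof of Theorem 1.* **Step 1: the prediction error.** By Lemma 1,
$$
\eta_1^\star=\sum_{j=1}^\nu B_je^{\imath\theta_j},
$$
where the $j$th term is a drifting mode of size $c\alpha_j$ and rate $\varepsilon_j$. Fix $t$ and a minimizing allocation. Let $q_{j,l}$ denote (11) for the phase $\theta_j$, and put
$$
q(\varsigma)=\varsigma^{\,n-\sum_jk_j}\prod_{j=1}^\nu q_{j,k_j}(\varsigma)=\varsigma^n+\sum_{l=1}^na_l\varsigma^{l-1}.
$$
The polynomial $q$ is real, because $q_{j^*,l}$ has the conjugate coefficients of $q_{j,l}$. Also $\|a\|\le\|q\|_1\le R$.

For $0\le i<n+r$, the polynomial $\varsigma^iq$ has degree less than $L$ and is divisible by each $q_{j,k_j}$. Applying Lemma 4 to each mode gives
$$
\big|[D^iq(D)\eta_1^\star](t)\big|\le c\sum_j\alpha_j\varepsilon_j^{k_j}=c\delta_n.
$$
This is (4) for $\xi_j=\eta_j^\star(t)$. Since $t$ was arbitrary, Lemma 3(iii) yields
$$
\delta^\star\le c\delta_n,\qquad\sup_t\Delta(\eta^\star(t))\le c\delta_n. \tag{14}
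$$

**Step 2: boundedness.** Take $\gamma$ from Property 1, and apply Lemma 5 with $\rho(s)\ge\gamma(s)+Ks$ for $s\ge0$. Let $s>\max\{W(X(0)),C_0/K\}$, and suppose $W$ first reaches $s$ at time $t_1$. On $[0,t_1]$,
$$
\|d\|_\infty\le C_0+\gamma(s)<\rho(s).
$$
By (13), $W$ decreases just before $t_1$, a contradiction.

Thus $X$ is bounded on the maximal interval of existence. So are $\bar z$ and $\zeta$, by Assumption 2 and (5). Then $\tilde\eta$ is bounded by (6), and $\bar x$ is bounded because $T\bar x=b\tilde\eta-\zeta$. The solution is therefore complete and bounded.

**Step 3: the asymptotic bound.** Let $s_\infty=\limsup W$, and suppose $\rho(s_\infty)>\limsup\|d\|_\infty$. The same inequality holds for some $s\in(0,s_\infty)$. At late times, (13) makes $W$ decrease at a uniform rate whenever $W\ge s$. Then $s_\infty\le s$, a contradiction. Hence
$$
\gamma(s_\infty)+Ks_\infty\le\rho(s_\infty)\le\limsup\|d\|_\infty\le\delta^\star+\gamma(s_\infty).
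$$
So $s_\infty\le\delta^\star/K$, and (14) gives the first bound in (10). The second follows from (6), Property 1 and $\|X\|\le\gamma_W(W)$. The last assertion uses the allocation $k_j=\lfloor n/\nu\rfloor$. ∎

### 3.2. Lower bounds on the regulator order

The lower bounds already hold for the plant
$$
e^{(r)}=u-\mathbf u. \tag{15}
$$
Fix a nonempty open interval $I\subset(0,\Omega)$. Let $\mathcal D_p(\varepsilon)$ consist of the signals $\operatorname{Re}\sum_{j=1}^pA_je^{\imath\theta_j}$ formed from drifting modes of size $1$ and rate $\varepsilon$, with $\dot\theta_j(t)\in I$. In this subsection, $L$ in Definition 1 may be any fixed positive integer.

Consider a regulator
$$
\dot\xi=\mathcal F(\xi,e),\qquad u=\mathcal H(\xi,e),\qquad\xi\in\mathbb R^{n_c}, \tag{16}
$$
where $\mathcal F,\mathcal H$ are locally Lipschitz and independent of $\varepsilon$. We say that it has *accuracy order $k$* if there are a compact set $\mathbb K$ and a constant $C>0$ with the following property. For all small $\varepsilon>0$ and every $\mathbf u\in\mathcal D_p(\varepsilon)$, at least one closed-loop solution exists on $[0,\infty)$, has $\xi(t)\in\mathbb K$ for large $t$, and satisfies $\limsup|e|\le C\varepsilon^k$.

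**Theorem 2.** *Let $p,k\ge1$ be integers.*

*(a) Every regulator (16) of accuracy order $k$ has $n_c\ge p(k+2)$.*

*(b) If, in addition, $\mathcal F=F\xi+G\mathcal H(\xi,e)+He$ with constant matrices and $F$ Hurwitz, then $n_c\ge4pk$.*

*(c) For $L\ge4pk+r$, the regulator (2), (8) with $n=2pk$ has the form in (b), has accuracy order $k$, and has $4pk+r-1$ states.*

Part (a) includes adaptive regulators of the form (16). The form in (b) is that of the fixed-gain design in [1].

*Proof.* Part (c) is Theorem 1 with $\nu=2p$. The second bound in (10) provides $\mathbb K$.

For the other parts, choose a smooth $2\pi$-periodic function $\varpi$ with $\varpi(\tau)=\tau$ on $[-1,1]$ and $|\varpi(\tau)|\le|\tau|$ everywhere. Put $t_\varepsilon=\varpi(\varepsilon t)/\varepsilon$. Then $t_\varepsilon=t$ for $|t|\le1/\varepsilon$, and the $i$th derivative of $(\varepsilon t_\varepsilon)^l$ is $O(\varepsilon^i)$.

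Only the values of $\mathcal F,\mathcal H$ on $\mathbb K\times[-1,1]$ matter at late times. They are Lipschitz there, with a constant independent of $\varepsilon$. Integration by parts in (15) gives, for $\psi\in C_c^\infty(0,1)$,
$$
\limsup_{t\to\infty}\Big|\int_0^1\psi(\tau)(u-\mathbf u)(t+\tau)\,d\tau\Big|\le C\|\psi^{(r)}\|_{L^1}\,\varepsilon^k. \tag{17}
$$

**(a)** Choose distinct $\omega_1,\dots,\omega_p\in I$. For $\lambda\in\mathbb R^{p(2k+1)}$, let
$$
U_\lambda(t)=\sum_{j=1}^p\Big(\tfrac12+\sum_{l<k}\lambda^A_{jl}t^l\Big)\cos\Big(\omega_jt+\lambda^\theta_j+\int_0^t\sum_{l<k}\lambda^\omega_{jl}\tau^l\,d\tau\Big).
$$
Up to nonzero factors, its partial derivatives at $\lambda=0$ are $t^l\cos\omega_jt$ for $l<k$ and $t^l\sin\omega_jt$ for $l\le k$. These are linearly independent on $(0,1)$. By the inverse function theorem, there is a finite vector $\mathcal T$ of integrals against test functions in $C_c^\infty(0,1)$ such that, near $\lambda=0$,
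$$
\|\mathcal TU_\lambda-\mathcal TU_{\lambda'}\|\ge\|\lambda-\lambda'\|.
$$

Restrict $\lambda$ to the box $|\lambda_j^\theta|\le c_0$, $|\lambda^A_{jl}|\le c_0\varepsilon^l$, $|\lambda^\omega_{jl}|\le c_0\varepsilon^l$, with $c_0$ small and fixed. Replace the monomials $t^l$ and $\tau^l$ in $U_\lambda$ by $t_\varepsilon^l$ and $\tau_\varepsilon^l$. The result is a signal $\mathbf u_\lambda\in\mathcal D_p(\varepsilon)$ equal to $U_\lambda$ on $[0,1]$.

Its amplitudes and frequencies have period $2\pi/\varepsilon$, and each phase advances by a constant over one period. By recurrence of rotations of a torus, there are times $t_i\to\infty$ such that $\mathbf u_\lambda(t_i+\cdot)\to U_\lambda$ uniformly on $[0,1]$. Along a subsequence, the regulator states $\xi(t_i)$ converge to some $\xi_\lambda\in\mathbb K$.

Extend $\mathcal F,\mathcal H$ from $\mathbb K\times[-1,1]$ to globally Lipschitz maps. Let $Y(\xi_0)$ be the output on $[0,1]$ of the extended regulator, started at $\xi_0$ with $e\equiv0$. Gronwall's inequality shows that $Y$ is Lipschitz in the uniform norm, and that $u(t_i+\cdot)-Y(\xi(t_i))=O(\varepsilon^k)$ for large $i$. Together with (17), this gives $\|\mathcal TY(\xi_\lambda)-\mathcal TU_\lambda\|=O(\varepsilon^k)$. Hence
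$$
\|\lambda-\lambda'\|\le C_1\big(\|\xi_\lambda-\xi_{\lambda'}\|+\varepsilon^k\big),
$$
with $C_1$ independent of $\varepsilon$.

A grid of spacing $2C_1\varepsilon^k$ in the box has at least $c\varepsilon^{-pk(k+2)}$ points, because $k+2\sum_{l<k}(k-l)=k(k+2)$. The corresponding states $\xi_\lambda$ are $\varepsilon^k$-separated in $\mathbb K$, so there are $O(\varepsilon^{-kn_c})$ of them. Letting $\varepsilon\to0$ proves (a).

**(b)** Suppose $n_c<4pk$. Choose distinct rational numbers $\omega_1,\dots,\omega_{2p}\in I$. The functions
$$
U(t)=\operatorname{Re}\sum_{j=1}^{2p}\sum_{l<k}c_{jl}t^le^{\imath\omega_jt},\qquad c_{jl}\in\mathbb C,
$$
form a real vector space of dimension $4pk$. Some $U\ne0$ in this space therefore has a response $Z(t)=\int_0^\infty e^{F\tau}GU(t-\tau)d\tau$ with $Z(0)=0$.

Replace $t^l$ by $t_\varepsilon^l$ to obtain $U_\varepsilon$, and let $Z_\varepsilon$ be its response. Then $U_\varepsilon=U$ on $[0,1]$, and $Z_\varepsilon\to Z$ uniformly there by dominated convergence. Take $1/\varepsilon$ to be an integer, so that $U_\varepsilon$ and $Z_\varepsilon$ are periodic. After scaling $U$ by a small fixed constant, splitting the sum at $j=p$ gives
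$$
\varepsilon^{k-1}U_\varepsilon=\mathbf u^1-\mathbf u^2,\qquad\mathbf u^1,\mathbf u^2\in\mathcal D_p(\varepsilon).
$$

Let $\tilde\xi,\tilde e,\tilde u$ be the differences of the two closed-loop solutions, divided by $\varepsilon^{k-1}$. Then $\tilde e^{(r)}=\tilde u-U_\varepsilon$. At late times,
$$
|\tilde e|\le3C\varepsilon,\qquad\|D\tilde\xi\|+|\tilde u|\le\ell\big(\|\tilde\xi\|+3C\varepsilon\big), \tag{18}
$$
with $\ell$ independent of $\varepsilon$. The function $V=\tilde\xi-Z_\varepsilon$ satisfies $\dot V=FV+G\tilde e^{(r)}+H\tilde e$. For $\psi\in C_c^\infty(0,1)$, put $V_\psi(t)=\int\psi(\tau)V(t+\tau)d\tau$. Integration by parts gives $\dot V_\psi=FV_\psi+O(\varepsilon)$ at late times. Since $F$ is Hurwitz, eventually $\|V_\psi\|\le C_\psi\varepsilon$.

Fix $\tau_0\in(0,1)$ with $e^{\ell\tau_0}\le3/2$, and take $\psi\ge0$ of unit integral supported in $(0,\tau_0)$. Let $t_0$ be a sufficiently large multiple of the period. By (18) and Gronwall's inequality,
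$$
\|\tilde\xi(t_0+\tau)-\tilde\xi(t_0)\|\le\tfrac12\big(\|\tilde\xi(t_0)\|+3C\varepsilon\big),\qquad0\le\tau\le\tau_0.
$$
Averaging against $\psi$ and using the bound on $V_\psi$ gives
$$
\|\tilde\xi(t_0)\|\le2\max_{[0,\tau_0]}\|Z\|+o(1)\qquad(\varepsilon\to0).
$$
A second use of (18) bounds $|\tilde u|$ on $[t_0,t_0+1]$ by $2\ell e^\ell\max_{[0,\tau_0]}\|Z\|+o(1)$. Test $\tilde e^{(r)}=\tilde u-U_\varepsilon$ on this interval against any $\varphi\in C_c^\infty(0,1)$, and let $\varepsilon\to0$. We obtain
$$
\Big|\int_0^1\varphi U\Big|\le2\ell e^\ell\|\varphi\|_{L^1}\max_{[0,\tau_0]}\|Z\|.
$$
The right side tends to zero with $\tau_0$. Thus $U=0$ on $(0,1)$, a contradiction. ∎

**Remark 2.** For $r=1$, the least order in the class (b) is exactly $4pk$. For $r\le4p$, no regulator in that class with $4pk+r-1$ states has accuracy order $k+1$. These are worst-case statements, and the proof of (b) uses tones of small, drifting amplitude.

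### 3.3. Eigenvalues of the learned model

The polynomial learned by the internal model is
$$
\check q(\varsigma)=\varsigma^n+\sum_{l=1}^n\check a_l(\eta(t))\,\varsigma^{l-1}.
$$
Define the Hermite polynomials by $e^{x\tau-\tau^2/2}=\sum_l\mathrm{He}_l(x)\tau^l/l!$. Let $x_1,\dots,x_k$ be the zeros of $\mathrm{He}_k$, which are real and simple.

**Theorem 3.** *In Theorem 1, suppose $n=k\nu$ and that all modes have rate $\varepsilon>0$ and size at most $\bar\alpha$. For each $\lambda>0$ there are $\bar\varepsilon,C>0$ with the following property for $\varepsilon\le\bar\varepsilon$. Along every closed-loop solution, at every sufficiently large time $t$ at which*
$$
|A_j|\ge\lambda,\qquad|\dot\omega_j|\ge\lambda\varepsilon,\qquad|\omega_j-\omega_{j'}|\ge\lambda\qquad\text{for all }j\text{ and all }j'\ne j, \tag{19}
$$
*the roots of $\check q$ can be labelled $\varsigma_{j,l}$, $1\le j\le\nu$, $1\le l\le k$, so that*
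$$
\Big|\varsigma_{j,l}-\imath\omega_j(t)-\sqrt{\imath\dot\omega_j(t)}\;x_l\Big|\le C\varepsilon.
$$

*Proof.* Fix such a time $t$. For a polynomial $P$, put
$$
\mathcal L_j(P)=[P(D)(B_je^{\imath\theta_j})](t),\qquad\mathcal L=\sum_j\mathcal L_j.
$$
By (10), (14) and Lemma 3, the vector $\check a=\check a(\eta(t))$ is bounded and satisfies $\Theta(\eta^\star)\check a+\Psi(\eta^\star)=O(\varepsilon^k)$. Equivalently,
$$
\mathcal L(P\check q)=O(\|P\|_1\varepsilon^k)\qquad(\deg P<n). \tag{20}
$$
Since $m(D+\imath\omega_j)B_j=A_j$, we have $m(\imath\omega_j)B_j=A_j+O(\varepsilon)$. So $|B_j(t)|$ is bounded away from zero.

Fix $j$, and abbreviate $q_l=q_{j,l}$, $\omega=\omega_j$, $B=B_j$. Let $Q=\prod_{j'\ne j}q_{j',k}$, and expand
$$
Q\check q=\sum_{i=0}^{2n-k}c_iq_i.
$$
By Lemma 4, the $c_i$ are bounded and $c_i=(Q\check q)^{(i)}(\imath\omega(t))/i!+O(\varepsilon)$.

Take $P=q_lQ$ in (20), with $l<k$. Each mode $j'\ne j$ contributes $O(\varepsilon^k)$ by Lemma 4. The same lemma, applied to either factor, gives $\mathcal L_j(q_lq_i)=O(\varepsilon^{\max\{l,i\}})$. Therefore
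$$
\sum_{i<k}\mathsf G_{li}\,\varepsilon^ic_i=O(\varepsilon^k)\quad(l<k),\qquad\mathsf G_{li}=\varepsilon^{-i}\mathcal L_j(q_lq_i). \tag{21}
$$
The matrix $\mathsf G$ is bounded, and its entries below the diagonal are $O(\varepsilon)$.

To find the diagonal, use (12) with $P=q_l$. The function $q_l(D+\imath\omega)B$ differs from $(\imath\omega(\cdot)-\imath\omega(t))^lB$ by terms that contain a derivative or an $O(\varepsilon)$ coefficient. Hence
$$
\mathcal L_j(q_l^2)=l!\,(\imath\dot\omega(t))^lB(t)e^{\imath\theta_j(t)}+O(\varepsilon^{l+1}).
$$
By (19), the diagonal of $\mathsf G$ is bounded away from zero. Thus $\mathsf G^{-1}$ is bounded for small $\varepsilon$, and (21) gives
$$
c_i=O(\varepsilon^{k-i})\qquad(i<k). \tag{22}
$$

Frequency separation bounds $|Q(\imath\omega(t))|$ from below. So (22) implies $\check q^{(i)}(\imath\omega_j(t))=O(\varepsilon)$ for $i<k$, and this holds for every $j$. Hermite interpolation at these separated nodes gives $\check q=\prod_j(\varsigma-\imath\omega_j(t))^k+O(\varepsilon)$. In particular,
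$$
c_k=\prod_{j'\ne j}\big(\imath\omega_j(t)-\imath\omega_{j'}(t)\big)^{2k}+O(\varepsilon)
$$
is bounded away from zero.

Let $\Sigma^2=\imath\dot\omega(t)$, so that $|\Sigma|$ is comparable to $\sqrt\varepsilon$. Substitute $\varsigma=\imath\omega(t)+\Sigma x$ in (11) and replace $\tau$ by $\tau/\Sigma$. The exponent becomes $x\tau-\tau^2/2$, plus terms whose coefficients through order $L$ are $O(\sqrt\varepsilon)$. Thus, for bounded complex $x$,
$$
q_i(\imath\omega(t)+\Sigma x)=\Sigma^i\big(\mathrm{He}_i(x)+O(\sqrt\varepsilon)\big).
$$
Together with (22), this yields
$$
\Sigma^{-k}(Q\check q)(\imath\omega(t)+\Sigma x)=c_k\mathrm{He}_k(x)+O(\sqrt\varepsilon).
$$
By Rouché's theorem, the left side has a zero within $O(\sqrt\varepsilon)$ of each $x_l$. These zeros do not come from $Q$. Repeating the argument for each $j$ accounts for all $k\nu=n$ roots of $\check q$. ∎

**Remark 3.** The real part of $\varsigma_{j,l}$ is $\pm\sqrt{|\dot\omega_j|/2}\,x_l+O(\varepsilon)$. For $k\ge2$ and small $\varepsilon$, the learned linear model is therefore unstable at the times covered by Theorem 3, although the exogenous signals are bounded. The centre of each root cluster gives the instantaneous frequency, and its spread gives the chirp rate.

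## 4. Application to Duffing's system

The Duffing example of [1] takes the form (1), with $r=2$, after $c_3x_1$ is added to the velocity coordinate:
$$
\dot x_1=x_2-c_3y,\qquad\dot x_2=-c_1y-c_2y^3+u+d(t),\qquad y=x_1.
$$
Let $\dot\vartheta=\sigma(t)=\sigma_0(\varepsilon t)$, where $\sigma_0$ is an unknown profile with values in $[0.1,1]$ and known derivative bounds. Take the reference $\operatorname{Re}(\hat he^{\imath\vartheta})$ and the disturbance $d=\operatorname{Re}(\hat de^{\imath\vartheta})$. The complex constants $\hat h,\hat d$ are unknown and lie in a known bounded set. Substitution gives
$$
\mathbf u=\operatorname{Re}\Big\{\Big[\big(c_1-\sigma^2+\imath\dot\sigma+\imath c_3\sigma+\tfrac34c_2|\hat h|^2\big)\hat h-\hat d\Big]e^{\imath\vartheta}+\tfrac14c_2\hat h^3e^{3\imath\vartheta}\Big\}.
$$
Thus Assumptions 1–3 hold with $\nu=4$. Theorem 1 gives the following bounds on $\limsup|e|$ from every initial state.

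| Hankel size $n$ | Regulator states | General reference | Zero reference |
|---|---|---|---|
| $4$ | $9$ | $O(\varepsilon)$ | $O(\varepsilon^2)$ |
| $6$ | $13$ | $O(\varepsilon^2+\lvert\hat h\rvert^3\varepsilon)$ | $O(\varepsilon^3)$ |
| $8$ | $17$ | $O(\varepsilon^2)$ | $O(\varepsilon^4)$ |
| $4k$ | $8k+1$ | $O(\varepsilon^k)$ | $O(\varepsilon^{2k})$ |

Both entries in a row refer to the same regulator. When the third harmonic is absent, the rows it would have used improve the rejection of the fundamental.

For $n=8$, at late times satisfying (19), Theorem 3 places the learned eigenvalues at
$$
\imath j\sigma\pm\sqrt{\imath j\dot\sigma}+O(\varepsilon),\qquad j\in\{\pm1,\pm3\}.
$$
For small $\varepsilon$, four of them lie in the open right half-plane.

## 5. Conclusion

For minimum-phase output-feedback systems whose zero-error input consists of finitely many drifting modes, each additional Hankel row per mode gains one order of accuracy in the drift rate. The regulator is fixed and global and needs no excitation. Its order is within $r-1$ states of the worst-case minimum for a stable linear filter with a locally Lipschitz static law.

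The constants depend on $n$, and measurement noise is not considered, so the results do not identify the best Hankel size at a given drift rate and noise level. The gap of $r-1$ states, and the gap between $p(k+2)$ and $4pk+r-1$ for general locally Lipschitz regulators, remain open.
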